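\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{axiom}{Axiom}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newenvironment{proofof}[1]{\begin{proof}[\normalfont\bfseries Proof of #1]}{\end{proof}}
\renewcommand{\labelenumi}{(\alph{enumi})}

\DeclareMathOperator{\supp}{supp}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
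\newcommand{\fd}{\mathfrak d}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fr}{\mathfrak r}

\title{Hierarchical Clustering of Measures\\ beyond Subadditivity and Finite Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thomann, Steinwart, and Schmid showed that additivity and continuity axioms single out one hierarchical clustering on a certain class of measures. That class is limited by a subadditivity condition and by the requirement that all approximating forests have the same finite shape. We remove the second restriction for every clustering base, and both restrictions for every base defined by a reference measure or by Hausdorff measures. For such a base their clustering extends to all finite measures that are suprema of countably many base measures, and it is unique under a correspondingly extended continuity axiom. No other measure can be approximated from below. The clustering is an explicit countable forest. Every adapted approximation converges to it, whether monotone or not, and the error obeys a sharp bound. The examples include all lower semicontinuous densities, curves that cross the level lines of an ambient density and, for separation by a positive distance, all countable mixtures of Borel densities with respect to Hausdorff measures.
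\end{abstract}

\section{Introduction}

Before a clustering algorithm can be called consistent, one has to say what the clusters of a distribution are. For a continuous density the usual answer is the tree of connected components of its level sets \citep{Hartigan}. \citet{TSS} gave an answer that needs neither a density nor a metric. One starts from a clustering base, which consists of elementary measures, each declared to be a single cluster, and of a relation that tells when two sets are separated. Additivity axioms determine the clustering of finite sums of nested or separated elementary measures, and a continuity axiom passes to limits. The main result of that paper, Theorem~20, says that the limit forest does not depend on the approximating sequence. It leads to their Theorem~21, which provides a unique clustering $c_\cA$ on a class $\cP_\cA$ of measures.

This class is restricted in two essential ways. First, the base has to be \emph{subadditive} for the measure. This fails, for instance, when a distribution in the plane has a one-dimensional part that crosses the level lines of its two-dimensional part. Second, the approximations have to be \emph{isomonotone}: they increase, and all their forests have the same finite shape. Hence a measure cannot have infinitely many clusters. In addition, membership in $\cP_\cA$ is defined by the existence of a suitable sequence, and the uniqueness theorem neither identifies the limit nor bounds the error. This leaves the following questions.
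\emph{Exactly which measures can be clustered from a given base? What is the limit forest, and how quickly is it reached?}

We answer them for all bases that admit what we call a full gluing. These include the bases given by one reference measure and those given by Hausdorff measures of several dimensions, and thus all concrete examples of \citet{TSS}.
\begin{itemize}
\item Theorem~\ref{thm:unique} shows that all adapted approximations of a measure $P$ converge to an explicit countable forest $c^*(P)$, with a sharp error bound. It assumes neither subadditivity nor stability of the base. The approximations need not increase, and their shape may change.
\item Theorem~\ref{thm:exist} shows that adapted approximations exist if and only if $P$ is a supremum of countably many base measures.
\item Theorem~\ref{thm:extension} shows that $c^*$ is the unique additive and continuous clustering of these measures, and that it extends $c_\cA$.
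\end{itemize}
For a completely arbitrary base we prove the same three theorems under subadditivity. In this form Theorem~\ref{thm:unique} contains Theorem~20 of \citet{TSS}, and our proof is independent of theirs. We do not remove subadditivity for bases without a full gluing. We also stress that the original continuity axiom is contradictory once subadditivity fails. Our axiom therefore uses approximations whose nodes are connected unions of base sets, see Section~\ref{sec:spirit}.

\subsection{Related Work}

Most axiomatic work on clustering concerns finite data, see \citet{Kleinberg}, \citet{CarlssonMemoli}, and recently \citet{Kuroda}. For measures, the closest work is \citet{TSS}. From there we take clustering bases, the additivity axioms, levels, subadditivity, and the three conditions that make up adaptedness. That paper also forms connected unions of base sets of one dimension. In mixed dimensions it instead gives a sufficient condition for subadditivity, which places the lower dimensional part on a level line of the higher dimensional one.

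The only later axiomatic treatment of hierarchical clustering at the population level that we know is \citet{AriasCastroCoda}. They state axioms for piecewise constant densities and pass to continuous densities by uniform approximation, using the merge distortion metric of \citet{Eldridge}. Under mild further conditions they recover Hartigan's tree. Their trees carry heights, and their axioms and topology differ from ours. On the other hand, their limit theory does not treat discontinuous densities or singular measures. \citet{Chen} defines a cluster tree for singular measures by ranking points first by dimension and then by Hausdorff density, and studies its estimation for smooth strata. There the tree is a definition and is not derived from axioms. The same ranking appears in our Example~\ref{ex:segment}.

Several of our tools have older sources. Flat families of measures are conditional probability spaces, and their generation by dimensionally ordered measures is due to \citet{Renyi} and \citet{Csaszar}. Generating connected sets by overlapping unions is standard in mathematical morphology \citep{Serra}. Our error bound is a density-free form of the excess mass argument of \citet{MuellerSawitzki} and \citet{Polonik}. Finally, we compare forests by population versions of the triples distance \citep{Critchlow} and of the index of \citet{Rand}.

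\subsection{Spirit of the Approach}\label{sec:spirit}

Subadditivity cannot simply be deleted from the uniqueness theorem. Take as base measures the uniform distributions on compact intervals of length in $(0,2]$, and let $P$ be Lebesgue measure on $[0,3]$. For every $t\in[1,2]$, the restrictions of $P$ to $[0,t-1/n]\cup[t,3]$, $n\ge2$, form an isomonotone sequence. It is adapted in the sense of \citet{TSS}, because no base set contains both intervals. Its limit $\{[0,t),[t,3]\}$ depends on $t$.

The cut at $t$ is detected as soon as overlapping base sets may be glued together. In mixed dimensions a glued set may consist of two discs joined by a segment. Its natural measure is area, which ignores the segment, so this set cannot be made a base set. We therefore leave the base unchanged and admit a glued set for $P$ only if each of its pieces carries a base measure below $P$.

The second idea concerns the proof. We do not compare two approximating sequences with each other, but compare each with a forest that is read off from $P$. Take a flat measure lying strictly below $P$ and spread it out as far as possible without lowering it. We call the region reached in this way its cluster. Two clusters turn out to be nested or disjoint, and $c^*(P)$ records the roots and the branchings of this family. An adapted approximation has no branchings other than these. Conversely, it can miss a branching only by leaving out a definite amount of mass.

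\section{Additive Clustering}\label{sec:additive}

This section recalls clustering bases, introduces gluings, and carries the additivity axioms over to infinite forests. We fix a Hausdorff space $\Omega$ and a $\sigma$-algebra $\cB$ containing the Borel sets. The set of finite, non-zero, inner regular measures is denoted by $\cM$, and $\mu|_B:=\mu(\,\cdot\cap B)$. The facts from measure theory that we use are listed in Appendix~\ref{app}.

\subsection{Clustering Bases and Gluings}

\begin{definition}[\citealp{TSS}]
A \textbf{clustering base} $(\cA,\cQ,\perp)$ consists of a class $\cA$ of non-empty closed sets, probability measures $\cQ=(Q_A)_{A\in\cA}$ in $\cM$, and a symmetric relation $\perp$ on $\cB$, subject to the following conditions.
\begin{enumerate}
\item \textbf{Separation}: $B\perp B$ only if $B=\emptyset$, and subsets of separated sets are separated. If $A\in\cA$ is covered by finitely many pairwise separated closed sets, then it lies in one of them.
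\item \textbf{Flatness}: $Q_B|_A=Q_B(A)\,Q_A$ for all $A\subset B$ in $\cA$.
\item \textbf{Fittedness}: $\supp Q_A=A$ for all $A\in\cA$.
\end{enumerate}
The members of $\cA$ are \textbf{base sets}, and the $\alpha Q_A$ with $\alpha>0$ are \textbf{base measures}. The base is \textbf{stable} if $\bigcup_nA_n\perp B$ whenever $A_1\subset A_2\subset\dots$ are base sets separated from $B$. It is \textbf{additive} if $A\cup A'\in\cA$ for all base sets $A\not\perp A'$.
\end{definition}

Separated sets are disjoint, since their intersection is separated from itself. The standard relations are disjointness $\perp_\emptyset$, used with connected base sets, and the relation $\perp_\tau$ of having distance at least $\tau>0$. The latter is used with base sets that are $\tau$-connected, that is, any two points are joined within the set by finitely many steps shorter than $\tau$.

\begin{definition}
A \textbf{gluing} of a clustering base is a class $\cG\supset\cA$ of finite unions of base sets, together with an extension of $\cQ$ to probability measures $(Q_B)_{B\in\cG}$ such that $Q_B(B)=1$ and flatness holds for all $A\subset B$ in $\cG$. The gluing is \textbf{trivial} if $\cG=\cA$, and \textbf{full} if $\cG$ contains all non-empty finite unions of base sets.
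\end{definition}

Fittedness is not required on $\cG$. Every base has the trivial gluing. A full gluing may fail to exist, for instance for unit intervals carrying positive densities that are not proportional on overlaps. The usual bases, however, have a canonical one.

\begin{proposition}\label{prop:ordered}
Let $(\mu_i)$ be measures indexed by a totally ordered set. Assume that for every $A\in\cA$ there is a largest index $i(A)$ with $\mu_{i(A)}(A)>0$, that $\mu_{i(A)}(A)<\infty$, and that
\[
 Q_A=\mu_{i(A)}|_A\big/\mu_{i(A)}(A).
\]
Then the same formula defines a flat family on all non-empty finite unions of base sets, and hence a full gluing.
\end{proposition}

This applies to a single reference measure, and to the Hausdorff measures $(\cH^s)_{0\le s\le d}$ on $\R^d$.

\subsection{Forests and Their Structure}

Fix $P\in\cM$. Two events \textbf{meet} if their intersection has positive measure. A \textbf{$P$-forest} is a non-empty family $T$ of non-null events such that any two members that meet are nested. Inclusions, equalities, and suprema in a $P$-forest are understood up to null sets. We write $\overline T$ for the set of suprema of non-empty chains in $T$.

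\begin{definition}\label{def:structure}
A \textbf{root} of $T$ is a $K\in\overline T$ that contains every $D\in T$ it meets. A \textbf{branching pair} is a pair $(K,K')$ of members of $\overline T$ that do not meet, such that every $D\in T$ meeting $K\cup K'$ satisfies
\begin{equation}\label{eq:tri}
 D\subset K\qquad\text{or}\qquad D\subset K'\qquad\text{or}\qquad D\supset K\cup K'.
\end{equation}
The \textbf{structure} $s(T)$ consists of the roots and the members of branching pairs. The forest is \textbf{structured} if $s(T)=T$.
\end{definition}

In a finite forest the roots are the maximal nodes. The branching pairs are the pairs of \textbf{direct siblings}, that is, of distinct nodes with the same strict ancestors. So $s$ extends the structure operation of \citet{TSS}. To compare forests we put
\[
 U(T):=\bigcup_{K\text{ root}}K\times K,\qquad
 V(T):=\bigcup_{(K,K')\text{ branching pair}}K\times K\times K',
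\]
and, with $P^k$ denoting the product measure,
\[
 d_P(T,T'):=P^2\bigl(U(T)\,\triangle\,U(T')\bigr)+P^3\bigl(V(T)\,\triangle\,V(T')\bigr).
\]
By the next lemma these unions are countable, and $d_P$ is a metric on structured forests.

\begin{lemma}\label{lem:forest}
Let $T,T'$ be $P$-forests.
\begin{enumerate}
\item Each $C\in T$ lies in the root $\sup\{D\in T:D\supset C\}$. If $C,C'\in T$ do not meet, then
\begin{equation}\label{eq:branch}
 K:=\sup\{D\in T: D\supset C\text{ and $D$ does not meet }C'\}
\end{equation}
and the symmetrically defined $K'$ form a branching pair.
\item Roots that meet are equal. Branching pairs $(K,K')$ and $(L,L')$ are equal if $K$ meets $L$ and $K'$ meets $L'$.
\item $s(T)$ is a countable $P$-forest with the same roots and branching pairs as $T$.
\item $d_P(T,T')=0$ if and only if $s(T)=s(T')$.
\end{enumerate}
\end{lemma}

\subsection{The Additivity Axioms}

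The first two axioms are those of \citet{TSS}, with finite forests replaced by countable $P$-forests. Each equation is meant up to null sets of the measure on its left-hand side.

\begin{axiom}[Clustering]
A \textbf{clustering} on $\cP\subset\cM$ assigns to each $P\in\cP$ a countable family $c(P)$ of events in $\supp P$ such that:
\begin{enumerate}
\item \textbf{Structured}: $c(P)$ is a structured $P$-forest.
\item \textbf{Scale invariance}: $\alpha P\in\cP$ and $c(\alpha P)=c(P)$ for all $\alpha>0$.
\item \textbf{Base measures}: $Q_A\in\cP$ and $c(Q_A)=\{A\}$ for all $A\in\cA$.
\end{enumerate}
\end{axiom}

\begin{axiom}[Additive Clustering]
A clustering is \textbf{additive} if it satisfies:
\begin{enumerate}
\item \textbf{Disjoint additivity}: If $P_1,\dots,P_k\in\cP$ have pairwise separated supports, then $\sum_iP_i\in\cP$ and $c(\sum_iP_i)=\bigcup_ic(P_i)$.
\item \textbf{Base additivity}: If $P\in\cP$ and $\fa$ is a base measure on a base set $A\supset\supp P$, then $\fa+P\in\cP$ and $c(\fa+P)=s(\{A\}\cup c(P))$.
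\end{enumerate}
\end{axiom}

\section{Continuous Clustering}\label{sec:continuous}

From now on a clustering base and a gluing are fixed. We first construct the forest $c^*(P)$. We then show that it is the limit of every adapted approximation, and determine when such approximations exist. The continuity axiom and the extension theorem come last.

\subsection{Layers and the Canonical Forest}

Let $P\in\cM$. The \textbf{height} of $B\in\cG$ is $\eta_P(B):=\max\{\beta\ge0:\beta Q_B\le P\}$, and a \textbf{block} is a base set of positive height. Events $B,B'$ are \textbf{$P$-separated} if $B\setminus N\perp B'\setminus N$ for some null set $N$. Events that meet are never $P$-separated, and for $\perp_\emptyset$ the converse holds.

\begin{definition}
The \textbf{$P$-connected} sets form the smallest class that contains all blocks and contains the union of any two members that are not $P$-separated. A \textbf{carrier} is a $P$-connected set in $\cG$. A \textbf{layer} is a carrier $B$ together with a measure $\fb=\beta Q_B$, where $0<\beta<\eta_P(B)$. The layer is \textbf{plain} if $B\in\cA$.
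\end{definition}

The strict inequality means that $\fb\le\theta P$ for some $\theta<1$. The carriers of layers $\fa,\fb,\fd,\dots$ are denoted by $A,B,D,\dots$. A layer \textbf{covers} the subsets of its carrier. It \textbf{majorizes} another layer, written $\fb\succeq\fa$, if $B\supset A$ and $\fb\ge\fa$.

\begin{definition}
The measure $P$ is \textbf{subadditive} if all layers $\fa,\fa'$ whose carriers meet satisfy:
\begin{equation}\label{eq:sub}
 \text{some layer covers $A\cup A'$ and majorizes $\fa$ or $\fa'$.}
\end{equation}
\end{definition}

For the trivial gluing this is a slightly weakened form of the condition of \citet{TSS}. For a full gluing it is no condition at all.

\begin{proposition}\label{prop:auto}
If the gluing is full, then \eqref{eq:sub} holds whenever $A$ and $A'$ are not $P$-separated. If the base is additive, then all layers are plain and \eqref{eq:sub} holds whenever $A\not\perp A'$. In both cases every $P\in\cM$ is subadditive.
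\end{proposition}

A layer $\fa$ \textbf{reaches} an event if some layer majorizing $\fa$ covers that event. Let $I(\fa)$ be the family of events reached by $\fa$. The \textbf{cluster} of $\fa$ is the essential supremum $C(\fa):=\sup I(\fa)$.

\begin{proposition}\label{prop:canonical}
If $P$ is subadditive and has at least one layer, then $T_P:=\{C(\fa):\fa\text{ is a layer}\}$ is a $P$-forest.
\end{proposition}

The \textbf{canonical forest} of $P$ is
\[
 c^*(P):=s(T_P).
\]
Each of its nodes is almost surely a countable union of carriers. We always represent a node by a subset of such a union.

\subsection{Adapted Approximations}

A \textbf{weighted forest} $(Q,F)$ below $P$ consists of a finite $P$-forest $F$ of carriers and of weights $\alpha_A>0$ with
$Q:=\sum_{A\in F}\alpha_AQ_A\le P$.
The \textbf{level} of $A\in F$ is
\[
 \lambda(A):=\sum_{B\in F,\;B\supset A}\alpha_BQ_B|_A .
\]
By flatness it is a positive multiple of $Q_A$, so $\theta\lambda(A)$ is a layer for all $\theta\in(0,1)$. If $F\subset\cA$ and any two nodes are nested or separated, then $Q$ is a \textbf{simple measure} in the sense of \citet{TSS}. In general the forest and its weights are part of the data, since $Q_A$ may vanish on a piece of $A$.

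\begin{definition}\label{def:adapted}
A weighted forest is \textbf{adapted} if all direct siblings $A,A'$ are:
\begin{enumerate}
\item \textbf{Grounded}: if they are roots, then no layer covers $A\cup A'$.
\item \textbf{Fine}: every layer covering $A\cup A'$ reaches the union of $A$ and all its direct siblings.
\item \textbf{Strictly motivated}: for some $\theta\in(0,1)$ the layer $\theta\lambda(A)$ does not reach $A'$.
\end{enumerate}
An \textbf{approximation} of $P$ is a sequence $(Q_n,F_n)$ of weighted forests below $P$ with $Q_n(\Omega)\to P(\Omega)$. It is adapted if all its members are.
\end{definition}

We can now state the earlier result precisely. We speak of \textbf{classically} subadditive measures and classically adapted simple measures when the definitions above hold with ``base measure $\le P$'' in place of ``layer''. A sequence of simple measures $Q_n\uparrow P$ is \textbf{isomonotone} if there are order isomorphisms $s(F_n)\to s(F_{n+1})$ that map each node to a superset. Its limit $F_\infty$ consists of the unions of corresponding nodes. Let $\bar\cS(\cA)$ be the set of all $P\in\cM$ that have an isomonotone sequence. Let $\cP_\cA$ be the set of classically subadditive $P$ that have a classically adapted isomonotone sequence. For a stable base and $P\in\cP_\cA$, Theorem~20 of \citet{TSS} says that all classically adapted isomonotone sequences have the same limit up to null sets. This limit is $c_\cA(P)$.

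\begin{lemma}\label{lem:classical}
For the trivial gluing, classically subadditive measures are subadditive, and classically adapted simple measures are adapted.
\end{lemma}

\subsection{Uniqueness and Existence of Limits}

To state the error bound we need the mass that lies above a branching. Let $(K,K')$ be a branching pair of $c^*(P)$. Let $\varphi$ be the essential supremum of $d\fd/dP$ over all layers $\fd$ whose carrier meets both $K$ and $K'$, with $\varphi:=0$ if there is none. The \textbf{excess measure} of the pair is
\[
 E:=(1-\varphi)\,P|_{K\cup K'} .
\]
We show in Lemma~\ref{lem:excess} that it has the same null sets as $P|_{K\cup K'}$.

\begin{theorem}\label{thm:unique}
Let $P\in\cM$ be subadditive, which is automatic if the gluing is full. Let $(Q,F)$ be an adapted weighted forest and $\delta:=P(\Omega)-Q(\Omega)$. Then there is a unique map $\zeta\colon s(F)\to c^*(P)$ with $A\subset\zeta(A)$ that sends roots to roots and pairs of direct siblings to branching pairs. It is an order embedding with the following properties.
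\begin{enumerate}
\item Every root $K$ with $P(K)>\delta$ is the image of a root $A$, and $P(K\setminus A)\le\delta$.
\item Every branching pair $(K,K')$ with $\min\{E(K),E(K')\}>\delta$ is the image of direct siblings $A,A'$, and
\[
 E(K\setminus A)+E(K'\setminus A')\le\delta .
\]
\end{enumerate}
Consequently, every adapted approximation $(Q_n,F_n)$ of $P$ satisfies
\[
 d_P\bigl(s(F_n),c^*(P)\bigr)\to0 .
\]
Each $K\in c^*(P)$ lies in the range of $\zeta_n$ for all large $n$, and $P(K\setminus\zeta_n^{-1}(K))\to0$. If the approximation is isomonotone, then $F_\infty=c^*(P)$.
\end{theorem}

By Lemma~\ref{lem:classical}, the last sentence contains Theorem~20 of \citet{TSS}. Both the threshold and the bound in (b) are sharp, see Example~\ref{ex:sharp}.

Next we determine which measures have adapted approximations. We call $P\in\cM$ \textbf{exhaustible} if it is the supremum of countably many base measures. This property depends neither on $\perp$ nor on the gluing.

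\begin{theorem}\label{thm:exist}
For a subadditive $P\in\cM$ the following are equivalent.
\begin{enumerate}
\item $P$ is exhaustible.
\item $P$ has an approximation.
\item $P$ has an adapted approximation with $Q_n\uparrow P$ such that every $A\in s(F_n)$ lies in a node $\tilde A\in s(F_{n+1})$ with $\zeta_{n+1}(\tilde A)=\zeta_n(A)$.
\end{enumerate}
If the base is additive, then the $Q_n$ in (c) are simple measures.
\end{theorem}

Adaptedness is meant to select the approximations that split as little as possible. This can be made precise. Let $S(T)$ be the union of the sets $K\times K'$ over all branching pairs of $T$, and let $\sigma(T):=P^2(S(T))$. For a distribution $P$, this is the probability that two independent points lie in nodes that do not meet.

\begin{proposition}\label{prop:parsimony}
Let $P$ be subadditive. Every approximation of $P$, adapted or not, satisfies
\[
 \sigma(F_n)=\sigma(c^*(P))+P^2\bigl(S(F_n)\,\triangle\,S(c^*(P))\bigr)+o(1).
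\]
For adapted approximations $\sigma(F_n)\to\sigma(c^*(P))$.
\end{proposition}

Thus adapted approximations minimize $\sigma$ asymptotically, and all minimizing approximations separate the same pairs of points in the limit.

\subsection{Continuous Clustering}

\begin{axiom}[Continuous Clustering]\label{ax:cont}
An additive clustering $c$ on $\cP$ is \textbf{continuous} if $d_P(s(F_n),c(P))\to0$ for all $P\in\cP$ and all adapted approximations $(Q_n,F_n)$ of $P$.
\end{axiom}

\begin{theorem}\label{thm:extension}
Let $\cP^*$ be the set of exhaustible, subadditive measures. If the gluing is full or the base is additive, this is the set of all exhaustible measures.
\begin{enumerate}
\item $c^*$ is a continuous clustering on $\cP^*$. Every continuous clustering on a set $\cP$ agrees with $c^*$ on $\cP\cap\cP^*$.
\item If the base is stable, then $\cP_\cA\subset\cP^*$ and $c^*=c_\cA$ on $\cP_\cA$, whichever gluing is used.
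\item Assume that the base is additive and stable, or that the gluing is full and $\perp$ is $\perp_\emptyset$ or $\perp_\tau$. Then the nodes of $c^*(P)$, $P\in\cP^*$, can be represented by sets of which any two are nested or separated, without exceptional null sets.
\end{enumerate}
\end{theorem}

For a full gluing the domain cannot be enlarged by this method: by Theorem~\ref{thm:exist}, Axiom~\ref{ax:cont} says nothing about a measure outside $\cP^*$. The uniqueness in (a) needs the axiom only for the increasing approximations of Theorem~\ref{thm:exist}(c). For additive bases these consist of simple measures, so no glued sets enter. In that case we can also describe the isomonotone limits.

\begin{corollary}\label{cor:finite}
For an additive base, $\bar\cS(\cA)$ is the set of exhaustible $P$ for which $c^*(P)$ is finite. Each such $P$ has an adapted isomonotone sequence.
\end{corollary}

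After their Theorem~21, \citet{TSS} remark without proof that $\cP_\cA=\bar\cS(\cA)$ for additive bases. Example~\ref{ex:graph} shows that this can fail. By Corollary~\ref{cor:finite} it becomes true when adaptedness is tested with layers, as in Definition~\ref{def:adapted}.

\section{Examples}\label{sec:examples}

We now identify $\cP^*$ and $c^*$ for some bases. All of them carry the full gluing of Proposition~\ref{prop:ordered}.

\subsection{Clustering of Densities}

Suppose that the base is given by one reference measure $\mu$, and let $dP=f\,d\mu$. Layers have the form $t\mu|_B$. For a branching pair $(K,K')$ let $\rho\ge0$ be the supremum of $t$ over the layers whose carrier meets both sets. By \eqref{eq:tri} the cluster of such a layer contains $K\cup K'$. Hence $\varphi=\rho/f$ on $K\cup K'$, and the bound of Theorem~\ref{thm:unique} reads
\[
 \int_{(K\setminus A)\cup(K'\setminus A')}(f-\rho)\,d\mu\le P(\Omega)-Q(\Omega).
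\]

\begin{example}[Lower semicontinuous densities]
Let $\mu$ be Lebesgue measure on $\R^d$, let $\perp$ be $\perp_\emptyset$, and let $\cA$ consist of the finite connected unions of closed dyadic cubes. This base is additive. The exhaustible measures are exactly the $P\in\cM$ with a lower semicontinuous density $f\colon\R^d\to[0,\infty]$. Indeed, $\sup_nt_n1_{A_n}$ changes only on a null set if each $A_n$ is replaced by its interior. Conversely, a lower semicontinuous $f$ is the supremum of $t1_A$ over rational $t>0$ and dyadic cubes $A\subset\{f>t\}$.

If $f$ is continuous, then $t\mu|_A$ is a layer exactly when $A\subset\{f>t\}$. Covering paths by small cubes shows that its cluster is the component of $\{f>t\}$ containing $A$. So $c^*(P)$ is the structure of the level set forest for every continuous density, however many modes it has. The same conclusions hold if $\cA$ consists only of the closed balls, although classical subadditivity then usually fails.
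\end{example}

\begin{example}[Sharpness]\label{ex:sharp}
Take the non-degenerate compact intervals as base sets and $f=1_{[0,3]}+1_{[0,1]}+1_{[2,3]}$. Then $K=[0,1]$ and $K'=[2,3]$ form a branching pair with $\rho=1$. Replacing the summand $1_{[0,1]}$ by $1_{[0,t]}$, $0<t<1$, gives an adapted simple measure with $E(K\setminus A)=1-t=\delta$. Omitting that summand gives an adapted simple measure with $\delta=E(K)$ and no branching.
\end{example}

\begin{example}[Layers must lie strictly below $P$]\label{ex:graph}
Let $\Omega$ be the graph with vertices $x_1,x_2,x_3,u,v_2,v_3,\dots$ in which $u$ is adjacent to $x_1$ and $x_2$, and each $v_n$ is adjacent to $x_2$ and $x_3$. Let $\mu$ be a finite measure charging every vertex. The finite connected sets, with $\perp_2$ for the graph distance, form a stable additive base. Put $f(x_i)=2$, $f(u)=1$, and $f(v_n)=1-1/n$. The clusters are the components of the sets $\{f>t\}$, so
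\[
 c^*(P)=\{\Omega,\{x_1\},\{x_2\},\{x_3\}\},
\]
and $P\in\bar\cS(\cA)$ by Corollary~\ref{cor:finite}. By Theorem~\ref{thm:unique}, a classically adapted simple measure close to $P$ would have the three singletons as direct siblings. But the base measure $\mu|_{\{x_1,u,x_2\}}\le P$ has no majorant below $P$ that covers $x_3$. This contradicts classical fineness, so $P\notin\cP_\cA$.
\end{example}

\subsection{Hausdorff Measures}

Consider the compact sets $A\subset\R^d$ such that $0<\cH^s(A)<\infty$ and $\supp\cH^s|_A=A$ for some real $s\in[0,d]$, and put $Q_A:=\cH^s|_A/\cH^s(A)$. Let $\cA_\emptyset$ and $\cA_\tau$ consist of those that are connected and $\tau$-connected, respectively. With $\perp_\emptyset$ and $\perp_\tau$ they form stable clustering bases.

\begin{proposition}\label{prop:hausdorff}
In the following statements the sums are countable.
\begin{enumerate}
\item For $\cA_\tau$, the class $\cP^*$ consists exactly of the measures $P=\sum_if_i\,\cH^{s_i}$ in $\cM$ with $s_i\in[0,d]$ and Borel functions $f_i\ge0$.
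\item For $\cA_\emptyset$, the class $\cP^*$ contains every $P=\sum_if_i\,\cH^{s_i}|_{M_i}$ in $\cM$ for which $M_i$ is an embedded $C^1$ submanifold of dimension $s_i\ge0$, $f_i\ge0$ is lower semicontinuous on $M_i$, and $\cH^{s_i}(M_i\cap M_j)=0$ whenever $i\ne j$ and $s_i=s_j$.
\end{enumerate}
\end{proposition}

There is no condition on the relative position of parts of different dimensions. Part (a) includes, for instance, any mixture of atoms, Lebesgue densities, and the natural measures on the Cantor set and the Sierpi\'nski triangle.

\begin{example}[A segment crossing level lines]\label{ex:segment}
Use $\cA_\emptyset$ in the plane, and let $P=f\,\cH^2+\cH^1|_L$, where $f\ge0$ is continuous and integrable and $L$ is a segment. Assume $f(x)>t>f(y)$ for some $x,y\in L$. Then $P$ is not classically subadditive. To see this, take a small disc $D\subset\{f>t\}$ around $x$. A base set containing $D\cup L$ is two-dimensional, so no base measure on it majorizes $\cH^1|_L$. One that majorizes $t\cH^2|_D$ exceeds $P$ near $y$, by fittedness.

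The canonical forest is nevertheless easy to find. The blocks are the subsegments of $L$ and the two-dimensional base sets in $\{f>0\}$. A measure $r\cH^2|_B\ne0$ on a carrier $B$ is a layer exactly when the two-dimensional blocks of $B$ lie in $\{f>r\}$. Hence $T_P$ consists of $L$ and, for each $r>0$, of the components of $\{f>r\}$ that are disjoint from $L$ and the union of $L$ with all remaining components. The segment thus acts as a bridge between the peaks of $f$ through which it passes.
\end{example}

\section{Proofs}

\subsection{Proofs for Section \ref{sec:additive}}

\begin{proofof}{Proposition \ref{prop:ordered}}
For $B=A_1\cup\dots\cup A_k$ the largest index charging $B$ is $i(B)=\max_li(A_l)$. Each $A_l$ has finite or zero measure under $\mu_{i(B)}$, so $Q_B$ is defined. If $B\subset D$, then $i(B)\le i(D)$. For equal indices $Q_D|_B$ is proportional to $Q_B$, and otherwise $Q_D(B)=0$.
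\end{proofof}

\begin{proofof}{Lemma \ref{lem:forest}}
(a) The members containing $C$ form a chain. A member $X$ that meets the supremum of this chain meets some $D\supset C$. Then $X\subset D$ or $X\supset C$, so $X$ lies in the supremum, which is therefore a root.

Now let $K,K'$ be given by \eqref{eq:branch}. A member of the chain defining $K$ and a member of the chain defining $K'$ are not nested. So they do not meet, and neither do $K$ and $K'$. Let $X\in T$ meet $K$, and assume $X\not\subset K$. Then $X$ contains a member of the first chain, and thus $C$. Since $X$ is not in this chain, it meets $C'$. So $X$ meets every member of both chains and is contained in none of them. Hence $X\supset K\cup K'$. The case that $X$ meets $K'$ is symmetric.

(b) We first note that \eqref{eq:tri} holds for every $D\in\overline T$ that meets $K\cup K'$. Indeed, $D$ is the supremum of a chain whose members all meet $K\cup K'$. Either one of them contains $K\cup K'$, or all lie in $K$, or all lie in $K'$. Likewise, a root contains every $D\in\overline T$ it meets. This gives the claim for roots. For pairs, $L$ meets $K$ but does not contain $K'$, since $K'$ meets $L'$. Hence $L\subset K$, and symmetry gives $K=L$ and $K'=L'$.

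(c) By (b), the roots are non-null and almost surely disjoint, and so are the sets $K\times K'$ under $P^2$. Hence $s(T)$ is countable. The first observation in (b) shows that $s(T)$ is a $P$-forest, and that the roots and branching pairs of $T$ are roots and branching pairs of $s(T)$. Conversely, let $(L,L')$ be a branching pair of $s(T)$. There are $C\subset L$ and $C'\subset L'$ in $T$. The pair \eqref{eq:branch} equals $(L,L')$, by (b) applied to $s(T)$. Roots are treated in the same way.

(d) If $s(T)=s(T')$, then $d_P(T,T')=0$ by (c). Conversely, let $V(T)=V(T')$ and let $(K,K')$ be a branching pair of $T$. There is a branching pair $(L,L')$ of $T'$ such that $X:=K\cap L$ and $X':=K'\cap L'$ are non-null. Intersecting $V(T)=V(T')$ with $X\times\Omega\times X'$ and using (b) gives $X\times K\times X'=X\times L\times X'$. So $K=L\in s(T')$. The same argument with $U$ handles roots, and symmetry finishes the proof.
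\end{proofof}

\subsection{Proofs for Section \ref{sec:continuous}}

We start with elementary facts on carriers and levels. For a node $A$ of a weighted forest, let $A^\circ$ be $A$ without its strict descendants.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Every carrier $B$ has positive height, and each $\beta Q_B$ with $\beta>0$ is the maximum of finitely many base measures. If $B$ lies almost surely in a closed set, then it lies in that set. In particular $B\subset\supp P$, and between carriers almost sure and pointwise inclusion agree.
\item In a weighted forest $Q=\lambda(A)$ on $A^\circ$, and $Q=\max_{A\in F}\lambda(A)$.
\item Let $F$ be a finite $P$-forest of carriers with a layer on each node. Assume that the layer on each non-root $A$ is a strictly larger multiple of $Q_A$ than the restriction of the layer on its parent. Then these layers are the levels of a weighted forest below $P$.
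\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:basic}}
(a) Write $B$ as a union of blocks $A_1,\dots,A_k$. By flatness $Q_B=\max_iQ_B(A_i)Q_{A_i}$, which gives the first sentence. If $D$ is closed and $P(B\setminus D)=0$, then $A_i\setminus D$ is a relatively open $Q_{A_i}$-null subset of $\supp Q_{A_i}$. So it is empty.

(b) By (a) we have $Q_B\ll P$ for all nodes $B$. Hence only the nodes containing $A$ charge $A^\circ$. The sets $A^\circ$ cover the union of the nodes, and $\lambda(A)\le Q$.

(c) Let $\alpha_AQ_A$ be the layer on $A$ minus the restriction to $A$ of the layer on its parent, if there is one. The sums defining the levels telescope, and $Q\le P$ by the argument for (b).
\end{proofof}

\begin{proofof}{Proposition \ref{prop:auto}}
For an additive base, induction shows that all $P$-connected sets are base sets. In both cases $B:=A\cup A'\in\cG$. Choose $\theta<1$ with $\fa,\fa'\le\theta P$, and put
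\[
 \beta:=\min\bigl\{\fa(A)/Q_B(A),\;\fa'(A')/Q_B(A')\bigr\},
\]
where division by zero gives $\infty$. Since $Q_B(A)+Q_B(A')\ge1$, we have $0<\beta<\infty$. By flatness $\beta Q_B|_A\le\fa$ and $\beta Q_B|_{A'}\le\fa'$, with equality in at least one case. Hence $\beta Q_B\le\theta P$. In the first case $B$ is $P$-connected by definition, and in the second it is a block. So $\beta Q_B$ is the required layer.
\end{proofof}

\begin{proofof}{Lemma \ref{lem:classical}}
Given layers $\fa,\fa'\le\theta P$ whose carriers meet, apply classical subadditivity to $\fa/\theta$ and $\fa'/\theta$, and multiply the result by $\theta$. The same scaling gives fineness. The other two conditions are immediate, since plain layers are base measures below $P$.
\end{proofof}

The next lemma contains the consequences of subadditivity on which the main theorems rest.

\begin{lemma}\label{lem:reach}
Let $P$ be subadditive and let $\fa,\fb,\fd$ be layers.
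\begin{enumerate}
\item $I(\fa)$ is closed under finite unions. If $\fb\succeq\fa$, then $I(\fb)\subset I(\fa)$.
\item If $C(\fa)$ meets $C(\fb)$, then $I(\fa)\subset I(\fb)$ or $I(\fb)\subset I(\fa)$.
\item If $C(\fd)$ meets both $C(\fa)$ and $C(\fb)$, and these two do not meet, then $I(\fd)\supset I(\fa)\cup I(\fb)$.
\item If $\fa(Z)>\fb(Z)$ for some event $Z\subset B$, then $I(\fa)\subset I(\fb)$.
\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:reach}}
(a) The carriers of two majorants of $\fa$ contain $A$, so they meet. By \eqref{eq:sub} a third majorant of $\fa$ covers both. The second claim holds because $\succeq$ is transitive.

(b) There are $X_0\in I(\fa)$ and $Y_0\in I(\fb)$ that meet. Suppose that $X\in I(\fa)\setminus I(\fb)$ and $Y\in I(\fb)\setminus I(\fa)$. Take a majorant of $\fa$ covering $X_0\cup X$ and a majorant of $\fb$ covering $Y_0\cup Y$. By \eqref{eq:sub}, one of $\fa,\fb$ reaches $X\cup Y$, a contradiction.

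(c) The inclusion $I(\fd)\subset I(\fa)$ is impossible, since $C(\fd)$ meets $C(\fb)$. So (b) gives $I(\fa)\subset I(\fd)$, and likewise for $\fb$.

(d) We have $P(A\cap B)\ge\fa(Z)>0$. Let $\fa'\succeq\fa$. By \eqref{eq:sub} there is a layer $\fg$ that covers $A'\cup B$ and majorizes $\fb$ or $\fa'$. By flatness $\fg|_B=\gamma\fb$ for some $\gamma\ge0$. If $\fg\succeq\fa'$, then $\gamma\fb(Z)\ge\fa(Z)>\fb(Z)$, so $\gamma>1$. Thus $\fg\succeq\fb$ in either case, and $\fb$ reaches $A'$.
\end{proofof}

\begin{proofof}{Proposition \ref{prop:canonical}}
Clusters are non-null because $C(\fa)\supset A$. By Lemma~\ref{lem:reach}(b), clusters that meet are nested.
\end{proofof}

\subsubsection{Proof of Theorem \ref{thm:unique}}

By Lemma~\ref{lem:forest}(c), the forests $T_P$ and $c^*(P)$ have the same roots and branching pairs. The following lemma does not assume adaptedness.

\begin{lemma}\label{lem:excess}
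Let $P$ be subadditive and let $(K,K')$ be a branching pair of $T_P$.
\begin{enumerate}
\item We have $\varphi<1$ almost surely on $K\cup K'$.
\item Let $(Q,F)$ be a weighted forest below $P$ and $W:=K\cap\{dQ/dP>\varphi\}$. Then $W$ is almost surely covered by the nodes of $F$ that lie in $K$, and $E(K\setminus W)\le(P-Q)(K)$.
\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:excess}}
Call a layer \emph{spanning} if its carrier meets both $K$ and $K'$.

(a) The set $K$ is a supremum of clusters. By Lemma~\ref{lem:reach}(a) it is therefore almost surely a countable union of carriers of layers $\fb$ with $C(\fb)\subset K$. Fix such a $\fb$, and let $\fd$ be spanning. Then $I(\fd)\not\subset I(\fb)$, so $\fd|_B\le\fb$ by Lemma~\ref{lem:reach}(d). Hence $\varphi\le d\fb/dP<1$ almost surely on $B$. The same argument applies to $K'$.

(b) The set $W$ is almost surely covered by the sets $D^\circ$, $D\in F$, that meet it. Fix such a $D$. By Lemma~\ref{lem:basic}(b) there is a $\theta<1$ such that the layer $\fd:=\theta\lambda(D)$ satisfies $d\fd/dP>\varphi$ on a non-null set. So no majorant of $\fd$ is spanning. Since $D$ meets $K$, the cluster $C(\fd)$ meets $K$ but not $K'$. Now \eqref{eq:tri} gives $D\subset C(\fd)\subset K$. Finally, $1-\varphi\le1-dQ/dP$ on $K\setminus W$, and integration gives the inequality.
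\end{proofof}

\begin{proofof}{Theorem \ref{thm:unique}}
\emph{Construction of $\zeta$.} Choose $\theta<1$ so close to $1$ that strict motivation holds with this $\theta$ for all ordered pairs of direct siblings. Put $\fa_A:=\theta\lambda(A)$ and $C_A:=C(\fa_A)\supset A$. If $A,A'$ are direct siblings, then $A\in I(\fa_A)\setminus I(\fa_{A'})$ and vice versa. By Lemma~\ref{lem:reach}(b), $C_A$ and $C_{A'}$ do not meet. Define
\[
 \zeta(A):=\sup\{X\in T_P:X\supset C_A\text{ and $X$ does not meet }C_{A'}\}.
\]
This does not depend on the choice of $A'$. Indeed, suppose that $C(\fd)\supset C_A$ meets $C_{A'}$. By Lemma~\ref{lem:reach}(a) and (c), a majorant of $\fd$ covers $A\cup A'$. By fineness $\fd$ reaches every direct sibling $A''$ of $A$, so $C(\fd)$ meets every $C_{A''}$.

By Lemma~\ref{lem:forest}(a), $(\zeta(A),\zeta(A'))$ is a branching pair. If $A$ and $A'$ are roots, then groundedness excludes a layer $\fd$ as above, so $\zeta(A)$ is the root containing $C_A$. If $F$ has a single root $A$, we define $\zeta(A)$ to be the root containing $C_A$. Uniqueness of $\zeta$ follows from Lemma~\ref{lem:forest}(b).

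\emph{Order.} Let $A\subsetneq B$ in $s(F)$. Then $A$ has a direct sibling $A'\subset B$. The set $\zeta(B)$ meets both $\zeta(A)$ and $\zeta(A')$, so it contains both by \eqref{eq:tri}. Hence $\zeta(A)\subsetneq\zeta(B)$. Two nodes that are not nested lie in direct siblings, so their images do not meet. Thus $\zeta$ is an order embedding, and in particular injective.

\emph{Part (a).} We have $Q(K)\ge P(K)-\delta>0$, so some root $A$ of $F$ meets $K$. Then $\zeta(A)=K$. By injectivity no other root of $F$ meets $K$. Hence $Q(K\setminus A)=0$, and so $P(K\setminus A)\le\delta$.

\emph{Part (b).} Let $W\subset K$ and $W'\subset K'$ be as in Lemma~\ref{lem:excess}(b). Both are non-null, since $E(K),E(K')>\delta$. So $F$ has nodes $D\subset K$ and $D'\subset K'$. Any two such nodes lie in direct siblings $A\supset D$ and $A'\supset D'$, and Lemma~\ref{lem:forest}(b) gives $(\zeta(A),\zeta(A'))=(K,K')$. By injectivity, $A$ and $A'$ do not depend on $D$ and $D'$. Hence $W\subset A$ and $W'\subset A'$ almost surely, and
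\[
 E(K\setminus A)+E(K'\setminus A')\le(P-Q)(K)+(P-Q)(K')\le\delta .
\]

\emph{Convergence.} For an adapted approximation, (a), (b), and Lemma~\ref{lem:excess}(a) show that each $K\in c^*(P)$ is eventually in the range of $\zeta_n$, and that $P(K\setminus\zeta_n^{-1}(K))\to0$. The properties of $\zeta_n$ give $V(F_n)\subset V(c^*(P))$. By (b), for each branching pair the part of $K\times K\times K'$ outside $V(F_n)$ has measure tending to zero. There are countably many of these sets and they are disjoint, so dominated convergence gives $P^3(V(c^*(P))\setminus V(F_n))\to0$. The same argument applies to $U$. Hence $d_P(s(F_n),c^*(P))\to0$.

Finally, let the approximation be isomonotone, with isomorphisms $\xi_n\colon s(F_1)\to s(F_n)$. Every finite subset of $c^*(P)$ is eventually in the range of $\zeta_n$, so $|c^*(P)|\le|s(F_1)|$. Hence each $\zeta_n\circ\xi_n$ is an order isomorphism onto $c^*(P)$. Along a subsequence these maps are all equal to one map $\psi$. Since $\xi_n(A)$ increases with $n$, we obtain $\bigcup_n\xi_n(A)=\psi(A)$ almost surely for all $A\in s(F_1)$.
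\end{proofof}

\begin{proofof}{Proposition \ref{prop:parsimony}}
Write $S_n:=S(F_n)$ and $S:=S(c^*(P))$. For a branching pair $(K,K')$ let $W_n,W_n'$ be the sets of Lemma~\ref{lem:excess}(b). A node in $K$ and a node in $K'$ lie in direct siblings, so $W_n\times W_n'\subset S_n$ almost surely. By the same lemma $P(K\setminus W_n)\to0$ and $P(K'\setminus W_n')\to0$. Dominated convergence gives $P^2(S\setminus S_n)\to0$. The first claim now follows from
\[
 P^2(S_n)=P^2(S)+P^2(S_n\triangle S)-2P^2(S\setminus S_n).
\]
For adapted approximations we also have $S_n\subset S$, by Theorem~\ref{thm:unique}.
\end{proofof}

\subsubsection{Proof of Theorem \ref{thm:exist}}

\begin{lemma}\label{lem:build}
Let $P$ be subadditive and let $\Phi$ be a finite, non-empty set of layers. Then there is an adapted weighted forest whose levels are layers, such that every member of $\Phi$ is majorized by a level.
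\end{lemma}

\begin{proofof}{Lemma \ref{lem:build}}
We describe weighted forests by their levels, as in Lemma~\ref{lem:basic}(c). Call a weighted forest \emph{good for $\Phi$} if its levels are layers, every member of $\Phi$ is majorized by a level, and any two direct siblings are fine and have levels whose clusters do not meet.

The \emph{trace} of a layer $\fd$ is the set $\{\fa\in\Phi:I(\fa)\subset I(\fd)\}$. By Lemma~\ref{lem:reach}(b), layers whose clusters meet have nested traces. In particular, any two traces are nested or disjoint.

\emph{Claim.} If a layer $\fg$ has trace $\Phi$, where $\Phi$ may now be empty, then there is a good tree for $\Phi$ whose root level majorizes $\fg$.

We use induction on $|\Phi|$. For $\Phi=\emptyset$ take the tree with the single level $\fg$. Otherwise we first construct a good forest for $\Phi$ whose roots are reached by $\fg$.

If some $\fa\in\Phi$ has trace $\Phi$, apply the induction hypothesis to $\Phi\setminus\{\fa\}$ and $\fa$. The resulting tree is good for $\Phi$, and its root belongs to $I(\fa)\subset I(\fg)$.

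If there is no such $\fa$, then each member of $\Phi$ lies in a trace different from $\Phi$, namely its own. So the maximal traces different from $\Phi$ form a partition $\Phi_1,\dots,\Phi_k$ with $k\ge2$. Choose layers $\fg_i$ with trace $\Phi_i$. Their clusters do not meet. Moreover, by Lemma~\ref{lem:reach}(b),
\begin{equation}\label{eq:trace}
 I(\fg_i)\subset I(\fd)\quad\text{for all $i$ and every layer $\fd$ with trace $\Phi$,}
\end{equation}
because the two clusters meet and the reverse inclusion would give $\Phi_i=\Phi$. The induction hypothesis for $\Phi_i$ and $\fg_i$ yields a tree with a root $R_i\in I(\fg_i)$, whose root level has its cluster inside $C(\fg_i)$. To see that the union of these trees is good, it remains to check that the roots are fine. Let $\fd$ cover $R_i\cup R_j$ with $i\ne j$. By Lemma~\ref{lem:reach}(c) its trace contains $\Phi_i\cup\Phi_j$, so it equals $\Phi$ by maximality. By \eqref{eq:trace}, $\fd$ reaches $R_1\cup\dots\cup R_k$. The layer $\fg$ reaches this union for the same reason.

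In both cases, choose a layer $\fr\succeq\fg$ that covers all nodes. By flatness, for each node $A$ either $\fr\succeq\lambda(A)$, or $\lambda(A)$ is a strictly larger multiple of $Q_A$ than $\fr|_A$. Delete the nodes of the first kind. If $A$ is deleted, then so is its parent $B$. Indeed, $\fr|_B=\gamma\lambda(B)$ with $\gamma\lambda(B)(A)\ge\lambda(A)(A)>\lambda(B)(A)$, so $\gamma>1$. A node with a direct sibling is never deleted, because its level does not reach that sibling. So the families of direct siblings are unchanged. If the carrier of $\fr$ is a surviving node, then it is the only root and its level majorizes $\fr$. Otherwise we add $\fr$ as the level of a new root. This proves the claim.

Now let $\Phi_1,\dots,\Phi_k$ be the maximal traces, where $\Phi$ itself is allowed. They partition $\Phi$. Apply the claim to each $\Phi_i$ and a layer with that trace, and let $(Q,F)$ be the union of the trees. As before, the clusters of the root levels do not meet. No layer covers two roots, since its trace would contain two of the $\Phi_i$. So $(Q,F)$ is good and grounded. Since $Q$ is a maximum of finitely many layers, $Q\le\theta^2P$ for some $\theta<1$. The levels of $(Q/\theta,F)$ are then still layers, and they are strictly motivated with the constant $\theta$.
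\end{proofof}

\begin{proofof}{Theorem \ref{thm:exist}}
Clearly (c) implies (b). Assume (b). By Lemma~\ref{lem:basic} each $Q_n$ is a maximum of finitely many base measures. The supremum of all these base measures is at most $P$ and has total mass $P(\Omega)$. This gives (a).

Assume (a). Multiplying the base measures by all rationals in $(0,1)$, we can write $P=\sup_n\fa_n$ with layers $\fa_n$. Define $(Q_n,F_n)$ recursively by applying Lemma~\ref{lem:build} to $\fa_n$ together with the levels of $(Q_{n-1},F_{n-1})$, if $n>1$. Then $Q_n\ge\max\{Q_{n-1},\fa_n\}$, so $Q_n\uparrow P$.

A root $A$ of $F_n$ lies in a root $\tilde A$ of $F_{n+1}$. The roots $\zeta_n(A)$ and $\zeta_{n+1}(\tilde A)$ meet, so they are equal. Now let $A,A'$ be direct siblings in $F_n$. Their levels are majorized by the levels of nodes $D\supset A$ and $D'\supset A'$ of $F_{n+1}$. These nodes lie in the clusters of the levels of $A$ and $A'$, which do not meet. So $D$ and $D'$ lie in direct siblings $\tilde A,\tilde A'$ of $F_{n+1}$, and $\zeta_{n+1}(\tilde A)=\zeta_n(A)$ by Lemma~\ref{lem:forest}(b). This proves (c).

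If the base is additive, then all nodes are base sets. Direct siblings are separated, since otherwise Proposition~\ref{prop:auto} would contradict strict motivation. Hence $Q_n$ is simple.
\end{proofof}

\subsubsection{Proof of Theorem \ref{thm:extension}}

The first lemma is needed for base additivity, and the second for the comparison with $c_\cA$.

\begin{lemma}\label{lem:base}
Let $P$ be subadditive, let $\fa$ be a base measure on a base set $A\supset\supp P$, and put $P':=\fa+P$. Then $P$ and $P'$ have the same null sets inside any countable union of $P$-carriers, and $P'$ is subadditive. If $(Q,F)$ is adapted for $P$, then $(\fa+Q,F\cup\{A\})$ is adapted for $P'$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:base}}
All carriers of $P$ and of $P'$ lie in $A$. For $B\in\cG$ with $B\subset A$, flatness gives $\fa|_B=\fa(B)Q_B$, and therefore
\begin{equation}\label{eq:height}
 \eta_{P'}(B)=\fa(B)+\eta_P(B).
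\end{equation}
If $B$ is a $P$-carrier, then $\fa|_B\ll P$. This gives the claim on null sets. Consequently, $P$-separation and $P'$-separation agree for finite unions of $P$-blocks. By induction, every $P$-connected set is $P'$-connected, and a $P'$-connected set that is assembled from $P$-blocks is $P$-connected.

Next we show that a $P'$-carrier $B$ with $\eta_P(B)>0$ is a $P$-carrier. Let $D\subset B$ be a $P'$-block. If $Q_B(D)>0$, then $\eta_P(D)\ge\eta_P(B)Q_B(D)>0$. If $Q_B(D)=0$, then $\fa(D)=0$, and $\eta_P(D)>0$ by \eqref{eq:height}. So $D$ is a $P$-block, as required.

For a $P$-layer $\fb$ put $\fb^+:=\fb+\fa|_B$. By what we have shown, the $\fb^+$ are exactly the $P'$-layers that do not lie below $\fa$. Moreover, $\fd\succeq\fb$ if and only if $\fd^+\succeq\fb^+$. Hence
\begin{equation}\label{eq:same}
 \text{$\fb^+$ reaches the same events below $P'$ as $\fb$ does below $P$.}
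\end{equation}
Call a $P'$-layer $\beta Q_B$ \emph{low} if $\beta<\fa(B)$. A low layer is majorized by the layer $(\beta/\fa(B))\,\fa$, which covers all carriers. Any other $P'$-layer satisfies $0\le\beta-\fa(B)<\eta_P(B)$, so it is majorized by some $\fb^+$ with the same carrier.

Consider two $P'$-layers whose carriers meet. If one of them is low, then \eqref{eq:sub} is clear. Otherwise majorize them by $\fb_1^+$ and $\fb_2^+$ on the same carriers, apply \eqref{eq:sub} to $\fb_1,\fb_2$, and pass from the resulting layer $\fd$ to $\fd^+$. So $P'$ is subadditive.

The forest $F\cup\{A\}$ has one root, so it is grounded, and it has the same families of direct siblings as $F$. Fineness is clear for low layers and follows from \eqref{eq:same} for the others. The new level of $B\in F$ is $\lambda(B)+\fa|_B$, and $(\theta\lambda(B))^+$ is a multiple of it by a factor smaller than one. So strict motivation also follows from \eqref{eq:same}.
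\end{proofof}

\begin{lemma}\label{lem:plain}
If the base is stable and $P\in\cP_\cA$, then every layer is majorized by a plain layer.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:plain}}
We first work with the trivial gluing. By Lemma~\ref{lem:classical} and Theorem~\ref{thm:unique}, the canonical forest is the limit $F_\infty$ of an isomonotone sequence. Applying stability twice shows that nodes of $F_\infty$ that are not nested are separated. Let $\fd_1,\fd_2$ be plain layers whose carriers are not $P$-separated. Their clusters must meet, since otherwise they would lie almost surely in two separated nodes of $F_\infty$. By Lemma~\ref{lem:reach}(b), some plain layer covers $D_1\cup D_2$ and majorizes $\fd_1$ or $\fd_2$.

Now let $B$ be a $P$-connected set assembled from blocks $A_1,\dots,A_k$, and let $\fa_i$ be any layers on these blocks. Supersets of sets that are not $P$-separated are not $P$-separated either. So induction along the construction of $B$ gives a plain layer $\fd$ that covers $B$ and majorizes some $\fa_j$.

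Given a layer $\fb$ on $B$, choose $\fa_i:=\fb|_{A_i}$ whenever this is non-zero, and choose $\fa_i$ arbitrarily otherwise. By flatness $\fd|_B=\gamma\fb$, and $\gamma\fb(A_j)\ge\fa_j(A_j)>0$. Hence $\fa_j=\fb|_{A_j}$ and $\gamma\ge1$. So $\fd\succeq\fb$.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:extension}}
The description of $\cP^*$ for full gluings and additive bases is Proposition~\ref{prop:auto}.

(a) The forest $c^*(P)$ is countable and structured by Lemma~\ref{lem:forest}(c), and scale invariance is clear. By flatness, each layer of $P=Q_A$ has the form $\theta Q_A|_B$ with $\theta<1$, and so it is majorized by $\theta Q_A$. Hence $Q_A\in\cP^*$ and $c^*(Q_A)=\{A\}$.

Let $P_1,\dots,P_k\in\cP^*$ have pairwise separated supports $S_i$, and let $P:=\sum_iP_i$. This measure is exhaustible, and $P|_{S_i}=P_i$. Every $P$-block lies in a single $S_i$, by the separation condition. Subsets of different $S_i$ are separated, so every $P$-connected set lies in a single $S_i$ as well. Hence the layers of $P$ are exactly the layers of the $P_i$. Therefore $P$ is subadditive and $T_P=\bigcup_iT_{P_i}$. The roots of $T_P$ are those of the $T_{P_i}$, and its branching pairs inside $S_i$ are those of $T_{P_i}$. If the members of a branching pair lie in different supports, then no cluster contains both, and they are roots by \eqref{eq:tri}. Thus $c^*(P)=\bigcup_ic^*(P_i)$.

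Let $P\in\cP^*$ and let $P'=\fa+P$ be as in Lemma~\ref{lem:base}. Take an adapted approximation $(Q_n,F_n)$ of $P$. Then $(\fa+Q_n,F_n\cup\{A\})$ is an adapted approximation of $P'$. Hence $P'\in\cP^*$, and $F_n\cup\{A\}$ converges to $c^*(P')$ in $d_{P'}$. Let $X$ be a countable union of $P$-carriers containing all nodes of the $F_n$ and of $c^*(P)$. On $X$ the measures $P$ and $P'$ are equivalent. Adding $A$ to one of these forests makes $A$ the only root and leaves the branching pairs unchanged. Therefore
\[
 d_{P'}\bigl(F_n\cup\{A\},\,c^*(P)\cup\{A\}\bigr)=(P')^3\bigl(V(F_n)\,\triangle\,V(c^*(P))\bigr)\to0,
\]
by Theorem~\ref{thm:unique} and absolute continuity on $X^3$. Lemma~\ref{lem:forest}(d) now gives $c^*(P')=s(c^*(P)\cup\{A\})$.

Continuity of $c^*$ is Theorem~\ref{thm:unique}. If $c$ is another continuous clustering and $P\in\cP\cap\cP^*$, then the approximation of Theorem~\ref{thm:exist}(c) converges to both $c(P)$ and $c^*(P)$. By Lemma~\ref{lem:forest}(d) they are equal.

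(b) Let $P\in\cP_\cA$ and take a classically adapted isomonotone sequence. By Lemma~\ref{lem:classical}, subadditivity and the three conditions of Definition~\ref{def:adapted} hold for plain layers. By Lemma~\ref{lem:plain} they hold for all layers, since a layer can be replaced by a plain majorant in each of these conditions. So $P\in\cP^*$, and Theorem~\ref{thm:unique} gives $c^*(P)=F_\infty=c_\cA(P)$.

(c) Take the approximation of Theorem~\ref{thm:exist}(c). For $K\in c^*(P)$ the sets $A_n(K):=\zeta_n^{-1}(K)$ are defined for all large $n$. They increase, and their union represents $K$. If $K\subset L$, then $A_n(K)\subset A_n(L)$ pointwise. If $K$ and $L$ are not nested, then $A_n(K)$ and $A_n(L)$ lie in direct siblings. For an additive base these are separated, and stability passes this on to the unions. For a full gluing they are $P$-separated, by Proposition~\ref{prop:auto} and strict motivation. Remove from all sets one null set that works for all of the countably many $K,L,n$. The unions are then separated, since $\perp_\emptyset$ and $\perp_\tau$ are preserved under increasing unions.
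\end{proofof}

\begin{proofof}{Corollary \ref{cor:finite}}
Let $P$ be exhaustible and $c^*(P)$ finite. For the approximation of Theorem~\ref{thm:exist}(c), the maps $\zeta_n$ are eventually bijective. From then on the maps $\zeta_{n+1}^{-1}\circ\zeta_n$ make the sequence isomonotone.

Conversely, let $(Q_n,F_n)$ be an isomonotone sequence for $P$, and let $m:=|s(F_1)|$. Then $P$ is exhaustible by Theorem~\ref{thm:exist}, and each $F_n$ has at most $m$ leaves. Let $C(\fb_1),\dots,C(\fb_l)$ be clusters of which no two meet. For large $n$ we have $Q_n(B_i)>\fb_i(B_i)$ for all $i$. By Lemma~\ref{lem:basic}(b) there are nodes $D_i\in F_n$ and a $\theta<1$ such that $\theta\lambda(D_i)$ gives more mass to $D_i^\circ\cap B_i$ than $\fb_i$ does. Lemma~\ref{lem:reach}(d) yields $D_i\subset C(\fb_i)$, and so $l\le m$.

Now let $F$ be the forest of any adapted weighted forest. The images under $\zeta$ of the leaves of $s(F)$ do not meet, and each contains a cluster. So $s(F)$ has at most $m$ leaves and therefore fewer than $2m$ nodes. By Theorems~\ref{thm:unique} and~\ref{thm:exist}, $|c^*(P)|<2m$.
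\end{proofof}

\subsection{Proofs for Section \ref{sec:examples}}

\begin{proofof}{Proposition \ref{prop:hausdorff}}
The gluing is full, so $\cP^*$ is the set of exhaustible measures.

(a) Let $P=\sum_iP_i$ with $P_i=f_i\,\cH^{s_i}$. After merging terms we may assume that the $s_i$ are distinct. For $t>0$ the set $\{f_i>t\}$ has finite $\cH^{s_i}$-measure, so it is $\cH^s$-null for all $s>s_i$. Hence the $P_i$ are mutually singular, and
\[
 P=\sup_i\;\sup_{t\in\mathbb Q,\,t>0}\;t\,\cH^{s_i}|_{\{f_i>t\}} .
\]
By inner regularity, $\{f_i>t\}$ is, up to an $\cH^{s_i}$-null set, a countable union of compact subsets of positive measure and diameter less than $\tau$. Replacing each of them by the support of the restriction of $\cH^{s_i}$ to it gives base sets. So $P$ is exhaustible.

Conversely, let $P=\sup_n\fa_n$ with base measures $\fa_n$. Put $\nu_0:=0$ and $\nu_n:=\max_{m\le n}\fa_m$. Then $P=\sum_n(\nu_n-\nu_{n-1})$ and $\nu_n-\nu_{n-1}\le\fa_n$. By the Radon--Nikodym theorem each summand has the required form.

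(b) The summands are mutually singular, so it suffices to treat one of them. There is a countable family of $C^1$ coordinate balls in $M_i$ that are compact and whose relative interiors form a base of the topology of $M_i$. These balls are base sets. By lower semicontinuity, $f_i$ is the supremum of $t1_A$ over rational $t>0$ and such balls $A\subset\{f_i>t\}$.
\end{proofof}

\appendix
\section{Measure Theoretic Tools}\label{app}

We use the following standard facts for $P\in\cM$.
\begin{enumerate}
\item Every family of events, and every family of measurable functions with values in $[0,1]$, has a $P$-essential supremum. It is attained by a countable subfamily. In particular, an event meets the supremum of a family of events if and only if it meets a member.
\item The supremum of countably many measures $\nu_n\le P$ is the measure with $P$-density $\sup_nd\nu_n/dP$. For mutually singular measures it equals their sum.
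\item If $\nu\ll\nu'$ are finite measures and $\nu'(X_n)\to0$, then $\nu(X_n)\to0$.
\item The complement of $\supp P$ is a null set, and non-empty relatively open subsets of $\supp P$ have positive measure. The support of a finite sum of measures is the union of their supports. See \citet[Appendix~A]{TSS}.
\end{enumerate}

\end{document}
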